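\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath,latexsym}
\usepackage[margin=1in]{geometry}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\hfill $\square$ \smallbreak}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\parskip 1ex

\title{Tight Bounds on Queues in Adversarial Multiple Access Channels\\
near the Maximum Throughput}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many packets a deterministic distributed algorithm has to keep queued on a multiple access channel with $n$ stations.
A leaky-bucket adversary may inject $\rho t+b$ packets in any $t$ consecutive rounds, and messages may carry control bits.
Chlebus, Kowalski and Rokicki showed that the answer is $\Theta(n^2+b)$ for $\rho=1$ and $b\ge1$.
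For smaller rates, the best earlier bound known to us is $b+\cO(\min\{n^2,n/(1-\rho)\})$.
We give an algorithm that knows neither $\rho$ nor $b$ and keeps
\[
b+\cO\Bigl(\min\Bigl\{n^2,\frac{n}{\sqrt{1-\rho}}\Bigr\}\Bigr)
\]
packets queued, for every $\rho\le 1$.
We prove that this is asymptotically optimal for all $\rho\ge 8/9$ and $b\ge 2$.
The algorithm creates collisions on purpose, and this is necessary: in the same range of parameters, no collision-free algorithm improves asymptotically on the earlier bound.
For $\rho=1$, our quadratic lower bound holds even against the window adversary of burstiness~$2$.
Finally, for $\rho=1$ and $b\ge 1$, a second algorithm and a second lower bound narrow the range for the coefficient of $n^2$ from $[1/4,\,2]$, as obtained by Chlebus, Kowalski and Rokicki, to $[19/32,\,47/48]$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A multiple access channel is shared by $n$ stations and delivers a message in a round precisely when one station transmits.
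Packets arrive at the stations and wait in private queues.
Arrivals are controlled by an adversary of type $(\rho,b)$, who may inject at most $\rho t+b$ packets in any $t$ consecutive rounds, where $\rho\le 1$.
A scheduler that could see all the queues would never have more than $b+\cO(1)$ packets waiting.
A distributed algorithm has to learn where the packets are by using the same channel that carries them.
We ask how many additional queued packets this costs when the algorithm is deterministic.

Chlebus, Kowalski and Rokicki~\cite{CKR09} answered the question for $\rho=1$.
Their algorithm \textsc{Move-Big-To-Front} keeps at most $2(n^2+b)$ packets queued, and they showed that any algorithm can be forced to keep $(n/2-1)^2$ packets when $b\ge1$.
For $\rho<1$, visiting the stations cyclically and emptying each of them costs $\cO(n/(1-\rho))$ additional packets~\cite{ACKR19}.
The two bounds meet at $1-\rho=1/n$, so one might expect the smaller of them to be the truth.
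We show that, for rates close to~$1$ and $b\ge2$, the cost is of order $\min\{n^2,n/\sqrt{1-\rho}\}$.
It is only $\Theta(n^{3/2})$ at $1-\rho=1/n$, and it becomes quadratic only when $1-\rho=\cO(1/n^2)$.

The reason is that a station can be asked about its queue in two ways.
It can be \emph{polled}, which means that it transmits a packet with the answer attached.
This wastes a round only if the station is empty.
It can also be invited to \emph{veto} the transmission of another station, by causing a collision if its own queue is long.
This wastes a round only if the queue is long.
Suppose that every station is asked once in $nR$ rounds, and that a station found to have a long queue sets $R$ packets aside to answer future polls.
Then $\cO(nR)$ packets are either undiscovered or set aside.
Each station wastes at most one round in $nR^2$, so all of them together waste a fraction $1/R^2$ of the rounds.
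It thus suffices to take $R$ of order $1/\sqrt{1-\rho}$.

\paragraph{Related work.}

Adversarial queuing originates in the work of Borodin et al.~\cite{BKRSW01} and Andrews et al.~\cite{AAFLLK01} on store-and-forward networks.
Bender et al.~\cite{BFHKL05} applied it to randomized backoff, and Chlebus et al.~\cite{CKR12} to deterministic algorithms for stations with queues.
See~\cite{BCGY24} for a survey.

The work closest to ours, besides~\cite{CKR09}, is by Anantharamu et al.~\cite{ACKR19}.
For $\rho<1$ and $b\ge1$, they bounded the number of queued packets by $\frac{2\rho}{1-\rho}n+b$ for the collision-free algorithm \textsc{Round-Robin-Withholding} of~\cite{CKR12}, and by $\rho(1+\rho)n^2+b$ for \textsc{Move-Big-To-Front}.
Bie\'nkowski et al.~\cite{BJKK18} considered unrestricted injections and gave an algorithm whose total load exceeds the optimum by an additive $\cO(n^2)$.
Hradovich et al.~\cite{HKK18} obtained $\cO(n^2+b)$ queues at rate~$1$ with only two stations switched on in a round.
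Adversaries constrained by a separate rate for each station were studied in~\cite{ACK22,ACR17}.
In that model, Anantharamu et al.~\cite{ACR17} proved that avoiding collisions increases packet latency.

We use several ideas from earlier work.
Moving a big station to the front of a common list is from~\cite{CKR09}.
Keeping public estimates of queue sizes, and alternating between scanning the stations and unloading them, is the approach of~\cite{BJKK18}.
Collisions serve as signals in the three-station algorithm of~\cite{CKR09}, in algorithm \textsc{Queue-Backoff} of Anantharamu and Chlebus~\cite{AC15}, and in the full sensing algorithm of~\cite{HKK18}.
Injecting packets in pairs, comparing scenarios that differ by one packet, and injecting into the station that transmits last are devices from the impossibility proofs in~\cite{CKR09}.
Our adversary sometimes commits to two transmitters in order to force a collision, which is in the spirit of the lower bound for conflict resolution by Greenberg and Winograd~\cite{GW85}.

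\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l||c|c|}
\hline
& \textsf{bounds in \cite{ACKR19,CKR09}} & \textsf{this paper}\\
\hline\hline
upper bound, $\rho\le1$ & $\cO(b+\min\{n^2,\frac{n}{1-\rho}\})$ & $b+\cO(\min\{n^2,\frac{n}{\sqrt{1-\rho}}\})$\\
\hline
lower bound, $\rho\ge\frac89$, $b\ge2$ & for $\rho=1$ only & $b+\Omega(\min\{n^2,\frac{n}{\sqrt{1-\rho}}\})$\\
\hline
collision-free lower bound, $\rho\ge\frac12$, $b\ge2$ & for $\rho=1$ only & $b+\Omega(\min\{n^2,\frac{n}{1-\rho}\})$\\
\hline\hline
upper bound, $\rho=1$ & $2n^2+2b$ & $\frac{47}{48}n^2+7n+b$\\
\hline
lower bound, $\rho=1$, $b\ge1$ & $(\frac n2-1)^2$ & $\frac{19}{32}n^2-\cO(n)+b$\\
\hline
\end{tabular}
\caption{\label{tab:results}
The worst-case number of queued packets for deterministic distributed algorithms against the leaky-bucket adversary of type $(\rho,b)$, for sufficiently large~$n$.}
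\end{table}

\paragraph{Summary of the results.}

The results are collected in Table~\ref{tab:results}.
The main contribution is algorithm \textsc{Poll-Or-Veto} together with a matching lower bound.
The algorithm keeps $b+\cO(\min\{n^2,n/\sqrt{1-\rho}\})$ packets queued against every adversary of type $(\rho,b)$, without knowing the type (Theorem~\ref{thm:upper}).
It does not need collision detection and attaches $\cO(\log n)$ control bits to a packet.
The lower bound holds for $\rho\ge 8/9$ and $b\ge2$, even for algorithms that know the type, detect collisions, and send any number of control bits (Theorem~\ref{thm:lower}).
The asymptotic bounds of~\cite{CKR09} correspond to the case $\rho=1$.
In this case our lower bound needs only the window adversary of burstiness~$2$, which is weaker than the leaky-bucket adversary used in~\cite{CKR09}.

We also show that, for $\rho\ge1/2$ and $b\ge2$, the earlier upper bound is asymptotically optimal among collision-free algorithms (Theorem~\ref{thm:collision-free}).
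Thus collisions reduce the queues by a factor of order $\sqrt n$ when $\rho=1-1/n$ and $b=2$.

For $\rho=1$ we improve both constants of~\cite{CKR09} (Theorems~\ref{thm:two-lists} and~\ref{thm:rate-one-lower}).
We do not determine the best coefficient of~$n^2$, but we exclude its two natural values.
One is~$1$, which comes from waiting until the pigeonhole principle guarantees a queue of size~$n$.
The other is~$1/2$, which comes from queues of sizes $0,1,\ldots,n-1$.

\paragraph{Structure of the document.}

Section~\ref{sec:technical} specifies the model.
The main algorithm is in Section~\ref{sec:all}, and the lower bounds that depend on the rate are in Section~\ref{sec:close}.
Section~\ref{sec:one} deals with the constants for rate~$1$.
Open problems are listed in Section~\ref{sec:conclusion}.

\section{Technical Preliminaries}
\label{sec:technical}

We work in the model of~\cite{CKR09}, with the algorithms called general or adaptive there.

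\paragraph{Multiple access channel.}

The stations have names $1,\ldots,n$, know $n$, and start together in round~$1$ with no packets.
In a round, each station first transmits a message or pauses, then obtains feedback from the channel, and finally receives the packets injected into it in this round.
A message contains at most one packet and possibly control bits.
If exactly one station transmits, then its message is \emph{heard} by all the stations, and the packet in it leaves the system.
Otherwise the round is silent or there is a \emph{collision}.
A channel has \emph{collision detection} if these two outcomes can be told apart.
A round is \emph{void} if no packet is heard in it.
Our algorithms do not use collision detection, and our lower bounds allow it.

\paragraph{Adversaries.}

Let $0<\rho\le1$ and let $b\ge0$ be an integer.
The \emph{leaky-bucket adversary of type $(\rho,b)$} injects at most $\rho t+b$ packets in any $t$ consecutive rounds, into stations of its choice.
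The \emph{window adversary of burstiness~$2$} injects at most two packets in any two consecutive rounds.
An adversary is a leaky-bucket one unless stated otherwise.
We write
\[
\eps=1-\rho \qquad\text{and}\qquad \lambda=\min\{n,\,1/\sqrt{\eps}\},
\]
with the convention $1/0=\infty$.

Lower bounds need an assumption on~$b$.
If $\rho+b<2$, then at most one packet is injected in a round, and it can be transmitted in the next round.

\paragraph{Distributed deterministic broadcasting.}

The action of a station in a round, including the control bits it sends, is determined by its name, the earlier feedback from the channel, and the earlier injections into this station.
The contents of packets play no role.
An algorithm is \emph{collision-free} against an adversary if no collision occurs in any execution against this adversary.
A variable is \emph{public} if its value is determined by the feedback from the channel, so that all the stations can keep identical copies of it.

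We let $q_i$ denote the current number of packets at station~$i$, including the one to be transmitted next.
The number of \emph{queued} packets is $\sum_i q_i$.
Over any segment of rounds it changes by
\begin{equation}
\label{eqn:change}
(\text{number of injected packets})-(\text{number of rounds})+(\text{number of void rounds}).
\end{equation}

\section{All Injection Rates}
\label{sec:all}

We present algorithm \textsc{Poll-Or-Veto}.
It follows the plan given in the introduction, with two additions.
Since the rate is unknown, the number of packets to set aside is computed from the number of packets discovered so far.
Since no fraction of rounds can be wasted at rate~$1$, the stations are examined in the move-to-front order and the search stops once enough packets are found.

\paragraph{The algorithm.}

The public variables are a list of all the stations, a \emph{threshold} $r\in\{0,\ldots,n\}$, and a \emph{counter} $x_i$ for each station~$i$.
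The counter is a lower bound on~$q_i$.
We write $X=\sum_i x_i$.
Initially the list is sorted by names, and the threshold and the counters are zero.
Station $i$ is \emph{big} if $q_i>r$.
The \emph{carrier} is the station with the largest counter, with ties broken by names.

To \emph{poll} station $i$ takes one round, in which $i$ transmits a packet if it has one.
If $i$ is big at the beginning of the round, then it attaches the number $\min\{q_i-1,3n^2\}$.
This number becomes the value of~$x_i$, station $i$ is moved to the front of the list, and we say that $i$ is \emph{found big}.
If $i$ is not big, then $x_i$ is decreased by one, unless it is zero.

To \emph{examine} station $i$ means the following.
If $x_i>0$ or $r=0$, then $i$ is polled.
Otherwise the carrier transmits a packet, and $i$ transmits in the same round if and only if it is big.
If a packet is heard, then the carrier's counter is decreased by one and the examination ends.
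If nothing is heard, then we say that $i$ has \emph{vetoed}, and $i$ is polled in the next round.

An execution is a sequence of \emph{phases}, each consisting of three steps.
\begin{enumerate}
\item[(1)] \emph{Scan.}
Examine the stations one by one, in the order that the list had at the beginning of the phase.
Stop after the first examination that results in $X\ge 3n^2$, or when all the stations have been examined.
\item[(2)] \emph{Update.}
Set $r$ to $\min\{n,\lfloor X/(3n)\rfloor\}$. This takes no rounds.
\item[(3)] \emph{Unload.}
While $X>2nr$, the current carrier transmits a packet and its counter is decreased by one.
\end{enumerate}

\paragraph{The analysis.}

We first record the basic properties of a phase.

\begin{lemma}
\label{lem:basic}
The inequalities $0\le x_i\le q_i$ always hold, and each phase has the following properties.
\begin{enumerate}
\item[(a)] The phase begins with $X=2nr$. Its unloading takes at least $nr$ rounds, for the updated~$r$.
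\item[(b)] An examination decreases $X$ by at most one, and it increases $X$ only if the examined station is found big. The new counter of such a station is at least~$r$.
\item[(c)] Whenever a station transmits as the carrier, its counter is greater than~$r$.
\item[(d)] The phase has at most $n$ void rounds. If it begins with $r>0$, then all of them are vetoes.
\end{enumerate}
\end{lemma}

\begin{proof}
We proceed by induction along the execution.
When a packet of station $i$ is heard, its counter is decreased, stays at zero, or is set to at most the number of its remaining packets.
Counters do not change otherwise, so $x_i\le q_i$ is preserved.

After an update we have $X\ge3nr$, which gives~(a).
Before any examination we have $x_i\le X<3n^2$ and $x_i\le q_i$.
Hence the number reported by a big station is at least $x_i-1$, and it is also at least~$r$.
This gives~(b).
A carrier is used in a scan only if $r\ge1$, and then $X\ge 2nr-(n-1)>nr$.
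During unloading we have $X>2nr$.
This gives~(c).
In particular, the carrier has a packet, its counter does not become negative, and it differs from the station invited to veto.

A station with a positive counter has a packet, and so does a station that has just vetoed.
Thus a void round is either a veto or a poll of an empty station with $r=0$.
An examination includes at most one such round, which gives~(d).
\end{proof}

Next we show that one scan suffices to discover a constant fraction of the queued packets, up to the limit $3n^2$, whatever the current threshold is.

\begin{lemma}
\label{lem:scan}
If a phase begins with $Q$ queued packets, then its scan ends with $X\ge\min\{3n^2,\frac23Q-n\}$.
\end{lemma}

\begin{proof}
Suppose that the scan ends with $X<3n^2$.
Then every station was examined, and every station found big reported $q_i-1$.
Let $r$ be the threshold used in the scan and let $y_i$ be the value of $q_i-x_i$ at its beginning, so that $\sum_i y_i=Q-2nr$.
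The difference $q_i-x_i$ does not decrease before $i$ is polled, since a packet heard from the carrier decreases both terms.

If $i$ is found big, then its examination changes $X$ by at least $y_i-1$.
Otherwise $y_i\le r$, and the examination changes $X$ by at least $-1\ge y_i-r-1$.
So the scan ends with
\[
X\ge 2nr+(Q-2nr)-nr-n=Q-nr-n .
\]
We also have $X\ge 2nr-n$ by Lemma~\ref{lem:basic}.
Adding the two inequalities with weights $2/3$ and $1/3$ gives $X\ge\frac23Q-n$.
\end{proof}

\begin{theorem}
\label{thm:upper}
For every $0<\rho\le1$ and $b\ge0$, algorithm \textsc{Poll-Or-Veto} keeps at most
\[
b+6\min\Bigl\{n^2,\frac{n}{\sqrt{1-\rho}}\Bigr\}+9n
\]
packets queued against the adversary of type $(\rho,b)$.
\end{theorem}

\begin{proof}
Let $R=\lceil\lambda\rceil$, so that $1\le R\le n$.
Call a phase \emph{heavy} if it begins with at least $6nR$ queued packets.
By Lemma~\ref{lem:scan}, the scan of a heavy phase ends with
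\begin{equation}
\label{eqn:heavy}
X\ge\min\{3n^2,\,4nR-n\}\ge 3nR .
\end{equation}
So a heavy phase sets the threshold to at least $R$, and it lasts at least $nR$ rounds.

Fix a round~$t$.
Let $P_0$ be the last phase that begins no later than $t$ and is not heavy.
It exists because the first phase is not heavy.
Let $P_1,\ldots,P_m$, where $m\ge0$, be the later phases that begin no later than~$t$.
Let $T$ be the segment of rounds from the beginning of $P_0$ through~$t$.
We will show that $T$ includes at most $3n+\eps|T|$ void rounds.

Phases $P_0$ and $P_1$ contribute at most $2n$ void rounds.
Throughout $P_2,\ldots,P_m$ the threshold is at least~$R$, so all their void rounds are vetoes.
Suppose that some station $i$ vetoes twice in these phases.
It is found big right after the first veto.
Consider the last time it is found big before the second veto.
At this time $x_i\ge R$, while $x_i=0$ at the second veto.
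By Lemma~\ref{lem:basic}(c), a transmission as the carrier leaves the counter at least~$R$.
So the last $R$ decrements of $x_i$ are due to polls in which $i$ is not found big.
A station is examined at most once in a phase.
Therefore these polls belong to $R$ distinct heavy phases that lie entirely between the two vetoes.
There are two cases.

\noindent
\textsf{Case 1:} $R<n$.

Here $R\ge1/\sqrt\eps$.
Two vetoes of the same station in $P_2,\ldots,P_m$ are at least $R\cdot nR$ rounds apart.
Hence these phases contribute at most $n\bigl(1+|T|/(nR^2)\bigr)\le n+\eps|T|$ void rounds to~$T$.

\noindent
\textsf{Case 2:} $R=n$.

By~\eqref{eqn:heavy}, the scan of a heavy phase ends with $X\ge3n^2$.
Its last examination increased $X$, so the last station examined was found big.
Thus, in each of the $n$ phases identified above, a station behind $i$ is moved to the front.
Station $i$ does not move forward in the meantime, because it is not found big.
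Its position in the list therefore increases $n$ times, which is impossible.
So each station vetoes at most once in $P_2,\ldots,P_m$, and these phases contribute at most $n$ void rounds.

By~\eqref{eqn:change}, the number of packets queued at the end of round $t$ is at most
\[
6nR+(\rho|T|+b)-|T|+(3n+\eps|T|)=b+6nR+3n\le b+6n\lambda+9n ,
\]
as claimed.
\end{proof}

\section{Rates Close to One}
\label{sec:close}

We show that the bound of Theorem~\ref{thm:upper} is asymptotically optimal for large rates.
The adversary hides packets in a few stations out of many.
To find them, an algorithm has either to waste rounds or to use up the packets stored in the other stations, and it cannot do the latter for long.

\paragraph{Injecting in pairs.}

In this section, the \emph{injection rounds} are the rounds $\lceil 2j/\rho\rceil$ for $j=1,2,\ldots$.
The \emph{pair adversary} injects exactly two packets in each of them and none in the other rounds.
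Any $t$ consecutive rounds include at most $\lceil\rho t/2\rceil$ injection rounds, so this adversary conforms to type $(\rho,2)$.
An adversary of type $(\rho,b)$ with $b\ge2$ can imitate it and add $b-2$ packets in one round of its choice.
So a lower bound $Q$ for the pair adversary gives the lower bound $Q+b-2$ for type $(\rho,b)$.

We will build executions from consecutive \emph{epochs}.
Every epoch ends with an injection round, and the same number $I$ of packets is injected in each.
The $N$th epoch then ends in round $\lceil NI/\rho\rceil$.
By~\eqref{eqn:change}, the number of packets queued at this time is at least the number of void rounds so far minus $NI\eps/\rho+1$.
Since the number of void rounds in an epoch is an integer, we obtain:
\begin{equation}
\label{eqn:epochs}
\text{if every epoch has more than $I\eps/\rho$ void rounds, then the queues grow unbounded.}
\end{equation}

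An epoch consists of \emph{stages}.
Fix $m$ disjoint \emph{groups} of $g\ge4$ stations each, and an integer $k\ge1$.
A stage continues the execution built so far through the next $mk$ injection rounds.
We assign $k$ of these rounds to each group in a fixed way.
A \emph{scenario} for the stage selects two \emph{hot} stations in each group, and all the other stations are \emph{cold}.
In each round assigned to a group, its two hot stations receive one packet each.
A group is \emph{blocked} in the stage if no packet of its hot stations is heard.
It is \emph{drained} if all its cold stations, except for at most one, have a packet heard.
A blocked group holds at least $2k$ packets at the end of the stage.

\begin{lemma}
\label{lem:stage}
For any algorithm and any execution of the earlier stages, there is a scenario for the next stage with the following properties, where $V$ is the number of void rounds in this stage.
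\begin{enumerate}
\item[(a)] All but at most $2V$ groups are blocked or drained.
\item[(b)] If no collision occurs in the stage, then in each group that is not blocked, all but at most $V+1$ cold stations have a packet heard.
\end{enumerate}
\end{lemma}

\begin{proof}
We go through the rounds of the stage and keep a set of \emph{candidates} in each group, initially the whole group.
A group is either \emph{open}, with at least four candidates, or \emph{closed}, with exactly two.
A scenario is \emph{consistent} if all its hot stations are candidates.
We maintain two invariants: all the consistent scenarios have produced the same feedback so far, and no candidate of an open group has been heard in this stage.

By the first invariant, the action of a station in the next round depends only on whether it is hot.
Call a station \emph{active} if it transmits in this round under some consistent scenario.

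\noindent
\textsf{Case 1:} No station is active.

The round is silent under every consistent scenario, and we change nothing.

\noindent
\textsf{Case 2:} Exactly one station $v$ is active.

If $v$ is a candidate of an open group, then we remove it from the candidates.
If this leaves three candidates, then we close the group by removing one more.
Now $v$ is hot in all the consistent scenarios or cold in all of them, so they produce the same feedback.
The round is void or a packet of $v$ is heard, and both invariants are preserved.

\noindent
\textsf{Case 3:} There are two distinct active stations $u$ and~$v$.

Some consistent scenario makes both of them transmit.
This is clear unless they are candidates of the same open group.
Such a group has at least four candidates, so each of $u$ and $v$ can be made hot or cold regardless of the other.
We take such a scenario and close the open groups that contain $u$ or~$v$, keeping their hot stations as the candidates.
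Every scenario that remains consistent produces a collision, so the invariants are preserved.

At the end of the stage we choose any consistent scenario.
The groups that are still open are blocked, by the second invariant.
At most two groups are modified in a round, so at most $2V$ groups are modified in void rounds.
Any other closed group was modified only in Case~2.
It lost $g-3$ of its $g-2$ cold stations as the only active stations of distinct rounds.
None of these rounds was void, so the group is drained.
This proves~(a).

If there is no collision, then every closed group was modified only in Case~2, and at most $V$ of the corresponding $g-3$ rounds are void.
This proves~(b).
\end{proof}

\paragraph{General algorithms.}

We now balance the number of groups against the number of stages in an epoch.

\begin{theorem}
\label{thm:lower}
Let $n\ge7$, $8/9\le\rho\le1$ and $b\ge2$.
For any algorithm, the adversary of type $(\rho,b)$ can enforce an execution in which at least
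\[
b-2+\frac1{392}\min\Bigl\{n^2,\frac{n}{\sqrt{1-\rho}}\Bigr\}
\]
packets are queued at some round.
\end{theorem}

\begin{proof}
Let
\[
h=\Bigl\lfloor\min\Bigl\{\frac n7,\frac1{3\sqrt\eps}\Bigr\}\Bigr\rfloor,\qquad
g=7h,\qquad m=\Bigl\lfloor\frac ng\Bigr\rfloor,\qquad k=h^2 .
\]
The assumptions give $h\ge1$ and $m\ge1$.
Hence $h\ge\lambda/14$ and $m\ge n/(14h)$, so that $mk/2\ge n\lambda/392$.
Suppose, for a contradiction, that the algorithm always keeps fewer than $mk/2$ packets queued against the pair adversary.

Let an epoch consist of $2h$ stages, with scenarios chosen by Lemma~\ref{lem:stage}.
Consider one epoch, and let $V$ be the number of its void rounds.
We count the $2hm$ pairs that consist of a group and a stage of this epoch.

A blocked group ends its stage with at least $2k$ packets.
So fewer than $m/4$ groups are blocked in a stage, and fewer than $hm/2$ pairs are blocked.

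At most $4h$ stations of a group are ever hot in the epoch, so at least $3h$ of its stations receive no packets in the epoch.
When the group is drained, at least $3h-1\ge2h$ packets are heard from these stations.
All such packets were queued when the epoch began, so there are fewer than $mh^2/2$ of them.
Thus fewer than $hm/4$ pairs are drained.

By Lemma~\ref{lem:stage}(a) we have $2V>2hm-hm/2-hm/4$, that is, $V>5hm/8$.
The number of packets injected in an epoch is $I=2h\cdot2mk=4h^3m$.
Since $h^2\eps\le1/9$ and $\rho\ge8/9$, we obtain
\[
\frac{I\eps}{\rho}\le\frac{4hm}{9\rho}\le\frac{hm}2<V .
\]
By~\eqref{eqn:epochs} the queues grow unbounded, which is a contradiction.
\end{proof}

Under the assumptions of Theorem~\ref{thm:lower} we have $\lambda\ge3$, so the two theorems combine as follows.

\begin{corollary}
\label{cor:tight}
For $n\ge7$, $8/9\le\rho\le1$ and $b\ge2$, the smallest worst-case number of queued packets achievable against the adversary of type $(\rho,b)$ is between $b-2+n\lambda/392$ and $b+9n\lambda$, where $\lambda=\min\{n,1/\sqrt{1-\rho}\}$.
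\end{corollary}

For $\rho=1$, the pair adversary injects two packets in each even round and none in the odd ones.
So the proof of Theorem~\ref{thm:lower} also gives:

\begin{corollary}
\label{cor:window}
For any algorithm for $n\ge7$ stations, the window adversary of burstiness~$2$ can enforce at least $n^2/392$ queued packets.
\end{corollary}

\paragraph{Collision-free algorithms.}

Without collisions, one pair of hot stations in a stage is enough for a stronger bound.

\begin{theorem}
\label{thm:collision-free}
Let $1/2\le\rho\le1$ and $b\ge2$.
If an algorithm is collision-free against the adversary of type $(\rho,b)$, then this adversary can enforce at least
\[
b-2+2\Bigl\lfloor\frac1{128}\min\Bigl\{n^2,\frac n{1-\rho}\Bigr\}\Bigr\rfloor
\]
queued packets.
\end{theorem}

\begin{proof}
Let $k=\lfloor\min\{n^2,n/\eps\}/128\rfloor$.
We may assume $k\ge1$, and so $n\ge12$.
Suppose that the algorithm always keeps fewer than $2k$ packets queued against the pair adversary.
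We use one group that consists of all the stations.
This group is never blocked.

Let an epoch consist of $\ell=\lfloor n/4\rfloor\ge n/8$ stages, with scenarios chosen by Lemma~\ref{lem:stage}.
At least $n/2$ stations are cold throughout an epoch.
By Lemma~\ref{lem:stage}(b), if the epoch has $V$ void rounds, then at least $\ell(n/2-1)-V\ge\ell n/4-V$ packets are heard from these stations.
These packets were queued when the epoch began, so their number is less than $2k\le n^2/64\le\ell n/8$.
Hence $V>\ell n/8$.

On the other hand, $I=2k\ell$, and so $I\eps/\rho\le\ell n/32$.
By~\eqref{eqn:epochs} the queues grow unbounded, which is a contradiction.
\end{proof}

This bound is matched, up to a constant factor, by the better of \textsc{Round-Robin-Withholding} and \textsc{Move-Big-To-Front}, both of which are collision-free.

\section{Rate One}
\label{sec:one}

We turn to the coefficient of $n^2$ for the adversaries of type $(1,b)$.

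\paragraph{An algorithm with two lists.}

A station moved to the front of a list may be called about $n$ times before it is moved forward again.
It takes about $n^2$ queued packets to guarantee that some station can afford this.
Algorithm \textsc{Two-Lists} needs fewer, because it first searches a shorter list, called the \emph{club}, in which a move to the front is cheaper.
The club has a limited life, after which a new one is formed.

Let $n\ge12$ and $k=\lfloor n/12\rfloor$.
The public variables are the \emph{main list} of all the stations, the club, and a number $e\in\{0,\ldots,k\}$.
We write $p_i$ for the position of station $i$ in the main list, and $c_i$ for its position in the club if it is a member.
Positions start from~$1$.
Station $i$ is \emph{fresh} if $p_i\le e$.
Initially $p_i=i$, $e=k$, and the club is empty.

Each station keeps a private \emph{balance} $z_i$, which will be an upper bound on~$q_i$.
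Initially $z_i=n-p_i+3$, and each packet injected into $i$ increases $z_i$ by one.
In every round exactly one station is \emph{called}.
It transmits a message, with a packet if it has one, and decreases its balance by one in either case.
An execution is a sequence of phases.
All the tests below refer to the balances at the beginning of the phase, and a called station announces their outcome with two control bits.

A phase with $e<k$ has two parts.
First the club members are called in the order of the club, until the following rule applies.
\begin{enumerate}
\item[(A1)] The called member has $z_i\ge n-p_i+4k+4$. It is moved to the front of the club.
\end{enumerate}
If this rule applies to no member, then all the stations are called in the order of the main list, until one of the following rules applies.
\begin{enumerate}
\item[(A2)] The called station is not a member, is not fresh, and has $z_i\ge n+4$.
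It is moved to the front of the main list and $e$ is increased by one.
If now $e=k$, then the club is emptied.
\item[(A3)] The called station is not a member, is fresh, and has $z_i\ge n+4k+4$.
It is moved to the front of the main list and joins the club at its front.
\end{enumerate}

In a phase with $e=k$, station $i$ is \emph{eligible} if $p_i>7k$ and $z_i\ge n-k+4$.
The stations are called in the order of the main list, until one of the following rules applies.
\begin{enumerate}
\item[(B1)] The called station has $z_i\ge n+4$. It is moved to the front of the main list.
\item[(B2)] Rule (B1) does not apply, and the called station is the $(2k+1)$st eligible one in this phase.
It is moved to position $k+1$ of the main list.
The $2k$ eligible stations called before it form the club, in the order in which they were called, and $e$ is set to~$0$.
These $2k$ stations are the \emph{founders}.
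\end{enumerate}

A phase ends as soon as a rule is applied.
If the main list is exhausted first, then the phase \emph{fails}, and each station adds back to its balance the number of times it was called in the phase.

\begin{lemma}
\label{lem:balance}
The inequalities $q_i\le z_i$ always hold.
Moreover, whenever $e<k$, the club consists of $2k$ founders, all at positions greater than $7k$ in the main list, and possibly some fresh stations.
\end{lemma}

\begin{proof}
The second claim holds after (B2).
Rules (A1)--(A3) do not move a founder forward in the main list, they keep fresh stations fresh, and they add only fresh stations to the club.
This proves the second claim, and shows that the club has fewer than $3k$ members.

Let $f_i=1$ if $i$ is fresh and $f_i=0$ otherwise.
Let $g_i=(3k-c_i)+(k-e)$ for a member and $g_i=0$ otherwise.
For a member we have $1\le g_i<4k$.
We show that each phase begins with
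\begin{equation}
\label{eqn:need}
z_i\ge(n-p_i)+2+f_i+g_i\qquad\text{for all } i .
\end{equation}
This holds initially and is preserved by a phase that fails.
Suppose that a phase ends by applying a rule to a station~$v$.
This station was called once.
Its new right-hand side in~\eqref{eqn:need} is at most $n-p_v+4k+2$ for (A1), $n+2$ for (A2) and (B1), $n+4k+1$ for (A3), and $n-k+1$ for (B2).
In each case this is less than the balance required by the rule, so~\eqref{eqn:need} holds for~$v$.
A founder chosen by (B2) is left with a balance of at least $n-k+3$, while its right-hand side is at most $n-7k+2+4k$.

For each remaining station, no term on the right-hand side increases, and every call is matched by a decrease of some term, as follows.
\begin{itemize}
\item A call in the order of the club is matched by a decrease of~$g_i$.
Under (A1) and (A3) the position $c_i$ increases.
Under (A2) the number $e$ increases, and $g_i$ drops to zero if the club is emptied.
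\item A call in the order of the main list is matched by an increase of~$p_i$, since $v$ is moved ahead of~$i$.
The only exceptions are the first $k$ stations under (B2), and these cease to be fresh.
\end{itemize}
This proves~\eqref{eqn:need}.
A station is called at most twice in a phase, so its balance is never negative.
A call either decreases both $q_i$ and $z_i$ or finds $q_i=0$.
Hence $q_i\le z_i$ is preserved.
\end{proof}

\begin{theorem}
\label{thm:two-lists}
For $n\ge12$, algorithm \textsc{Two-Lists} is collision-free and keeps at most $\frac{47}{48}n^2+7n+b$ packets queued against the adversary of type $(1,b)$.
\end{theorem}

\begin{proof}
Only the called station transmits, so there are no collisions.
Let $Z=\sum_i z_i$ and $Z_0=n(n+4)-3k^2$.
Initially $Z=\binom n2+3n\le Z_0$.
We claim that a phase that fails also begins with $Z\le Z_0$.

Suppose first that $e=k$.
All the balances are less than $n+4$, and at most $2k$ stations are eligible.
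So at least $n-9k\ge3k$ stations have balances less than $n-k+4$, and the claim follows.

Suppose next that $e<k$.
A founder $i$ has a balance less than $n+4+4k-p_i$, a fresh station has a balance less than $n+4+4k$, and any other station has a balance less than $n+4$.
The positions of the founders are distinct and greater than $7k$, so their sum exceeds $16k^2$.
Hence $Z\le n(n+4)+(8k^2-16k^2)+4k^2\le Z_0$.

Now fix a round~$t$.
Take the last phase that begins no later than $t$ and fails, or the first phase if there is none.
From its beginning through round~$t$, the sum $Z$ loses one in every round and gains one for every injected packet.
Apart from that, it gains at most $2n$, at the end of this phase.
So at the end of round $t$ we have $Z\le Z_0+2n+b$.
The theorem follows from Lemma~\ref{lem:balance} and the inequality $3k^2\ge n^2/48-n/2$.
\end{proof}

\paragraph{A lower bound.}

Fix $b\ge1$ and an algorithm for which the number of queued packets has a finite bound, common to all executions against the adversary of type $(1,b)$.
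A pattern of injections for the first $t$ rounds is \emph{regular} if, for each $s\le t$, it injects $s$ or $s+1$ packets in the first $s$ rounds.
It is \emph{exact} if, in addition, it injects $t$ packets in total.
Regular patterns conform to type $(1,1)$.
A regular pattern that is not exact becomes exact after one more round without injections.

By~\eqref{eqn:change}, the number of packets queued after an exact pattern equals the number of void rounds.
Let $M$ be the maximum of this number over all exact patterns.
We call an exact pattern that attains it a \emph{configuration}.
A regular extension of a configuration has no further void rounds, and so an exact extension is again a configuration.
We may add $b$ packets to the last round of a configuration and still conform to type $(1,b)$, because an exact pattern injects at most $s$ packets in its last $s$ rounds.
Thus the adversary can enforce $M+b$ queued packets, and it remains to estimate~$M$.

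The next two lemmas recast and sharpen the argument with pivot stations from~\cite{CKR09}.

\begin{lemma}
\label{lem:order}
For each configuration there is a sequence $v_1,\ldots,v_\ell$ of stations, in which every station occurs and $v_\ell$ occurs only once, with the following property.
Let $0\le t<\ell$, and let $U_t$ be the set of stations that are not among $v_1,\ldots,v_t$.
If one packet is injected in each of the next $t$ rounds, into any stations of $U_t$, then the packets heard in these rounds come from $v_1,\ldots,v_t$, in this order.
\end{lemma}

\begin{proof}
We construct the sequence for as long as $U_t$ is nonempty.
Let $\cF_t$ be the family of extensions of the configuration by $t$ rounds that inject only into $U_t$, with one packet in each round, except that one round may have two.
These extensions are regular.
We maintain the invariant that all of them produce the same feedback, with transmitters $v_1,\ldots,v_t$.
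This is trivial for $t=0$.

The round that follows an extension in $\cF_t$ is not void, so exactly one station transmits in it.
Suppose that two extensions in $\cF_t$ differ only by one additional packet at a station~$u$.
Every other station acts in the same way after both.
The number of transmitters is one in both cases, so $u$ transmits in both or in neither, and the transmitter is the same.
Any two extensions in $\cF_t$ are connected by a chain of such differences: to redirect the packet of a round, first add a packet at the new station and then delete the old one.
So the transmitter is the same after all the extensions in~$\cF_t$, and we let it be~$v_{t+1}$.
The extensions in $\cF_{t+1}$ inject nothing into $v_{t+1}$, so its message is the same in all of them.
This preserves the invariant.

If $U_t$ is nonempty, then we can inject $t$ packets into a station that is not heard, and hence $t\le M$.
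So there is a first index $\ell$ for which $U_\ell$ is empty.
\end{proof}

An extension described in Lemma~\ref{lem:order} is called a \emph{move of length~$t$}.
It leads to a configuration.
In a configuration, we assign \emph{ranks} $0,\ldots,n-1$ to the stations in a nondecreasing order of their queue sizes.

\begin{lemma}
\label{lem:staircase}
In every configuration, the station of rank $r$ holds at least $r$ packets.
\end{lemma}

\begin{proof}
The move of length $\ell-1$ injects only into $v_\ell$ and takes at least one packet from every other station.
Perform $r$ such moves in a row, each for the current configuration.
At least $n-r$ stations receive nothing in these moves, and each of them transmits at least $r$ packets.
\end{proof}

This already gives $M\ge\binom n2$.
To go further, we choose a configuration in which the long queues cannot be made any shorter.
From there the algorithm has to call the stations with short queues repeatedly, so they must hold more packets than their ranks require.

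\begin{theorem}
\label{thm:rate-one-lower}
For any algorithm and any $b\ge1$, the adversary of type $(1,b)$ can enforce at least $\frac{19}{32}n^2-\cO(n)+b$ queued packets.
\end{theorem}

\begin{proof}
We may assume that $n\ge8$ and that the number of queued packets is bounded, so that $M$ is defined.
Let $h=\lfloor5n/8\rfloor$ and $d=n-h-1$, so that $1\le d\le h$.
Call a station \emph{high} if it holds more than $h$ packets, and \emph{low} otherwise.

Choose a configuration with the smallest number $m$ of high stations.
Subject to this, let the sequence $a_1\le\cdots\le a_m$ of their queue sizes be lexicographically smallest.
Let $u_1,\ldots,u_m$ be the corresponding stations.
By Lemma~\ref{lem:staircase} we have $m\ge d$.
By the minimality of~$m$, moves that make no low station high do not change the set of high stations.

We perform $d$ moves, indexed by $j=m,m-1,\ldots,m-d+1$.
Before move~$j$, the stations $u_1,\ldots,u_j$ will still hold $a_1,\ldots,a_j$ packets.
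Take the sequence of Lemma~\ref{lem:order} for the current configuration, and let $t$ be the first index with $v_t\in\{u_1,\ldots,u_j\}$.
Move $j$ has length $t-1$ and injects only into~$u_j$.
It does not affect $u_1,\ldots,u_{j-1}$, and it makes no low station high.

Let $W$ be the set of low stations that are not heard in move~$j$.
We claim that
\begin{equation}
\label{eqn:room}
\sum_{i\in W}(h-q_i)\le t-1 .
\end{equation}
Suppose otherwise.
Then $W$ is a nonempty subset of $U_t$, so $t<\ell$.
Instead of move~$j$, we could perform a move of length $t$ that injects into $W$ and leaves all its stations low.
The set of high stations would stay the same.
One of $u_1,\ldots,u_j$ would lose a packet, and the others among them would be unaffected.
The $j$ smallest high queue sizes would then be termwise at most $a_1,\ldots,a_j$, with a smaller sum.
This contradicts the lexicographic minimality and proves~\eqref{eqn:room}.

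Consider the configuration after move~$j$.
For a low station $i$, let $w_{ij}=h$ if $i\in W$, and let $w_{ij}$ be its queue size otherwise.
Station $u_j$ holds at least $t-1$ packets.
By~\eqref{eqn:room}, the low stations and $u_j$ together hold at least $\sum_i w_{ij}$ packets.
The other $m-1$ high stations have distinct ranks that are at least $n-m$.
By Lemma~\ref{lem:staircase}, they hold at least $\sum_{r=n-m}^{n-2}\max\{h,r\}$ packets.
Therefore
\begin{equation}
\label{eqn:move}
M+n\ge\sum_{i\text{ low}}w_{ij}+\sum_{r=n-m}^{n-1}\max\{h,r\}.
\end{equation}

We average this inequality over the $d$ moves.
After the last move, the low stations have ranks $0,\ldots,n-m-1$.
Let $i$ be the one of rank~$r$.
It receives no packets in the moves and ends with at least~$r$.
If it is heard in move $j$ and in exactly $s$ of the moves performed later, then $w_{ij}\ge r+s$.
If it is not heard in move~$j$, then $w_{ij}=h$.
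Hence
\[
\sum_j w_{ij}\ge\sum_{s=0}^{d-1}\min\{h,r+s\}.
\]
We have $n-m\le h+1$, and the terms of the last sum in~\eqref{eqn:move} with $r\le h$ are equal to~$h$.
So averaging gives
\begin{align*}
M+n
&\ge\frac1d\sum_{s=0}^{d-1}\sum_{r=0}^{h}\min\{h,r+s\}+\sum_{r=h+1}^{n-1}r
=\binom n2+\frac1d\sum_{s=0}^{d-1}\sum_{r=0}^{h}\min\{h-r,s\}\\
&=\binom n2+\frac1d\sum_{s=0}^{d-1}\Bigl(sh-\binom s2\Bigr)
=\binom n2+\frac{h(d-1)}2-\frac{(d-1)(d-2)}6 .
\end{align*}
Since $h=5n/8+\cO(1)$ and $d=3n/8+\cO(1)$, we conclude that
\[
M\ge\Bigl(\frac12+\frac{15}{128}-\frac3{128}\Bigr)n^2-\cO(n)=\frac{19}{32}n^2-\cO(n).
\]
The adversary can enforce $M+b$ queued packets, which completes the proof.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For rates $\rho\ge8/9$ and $b\ge2$, deterministic distributed broadcasting requires $\Theta(\min\{n^2,n/\sqrt{1-\rho}\})$ queued packets in addition to~$b$.
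One algorithm attains this bound for all these adversaries.
The gap between this bound and the earlier one is, up to constant factors, the price of avoiding collisions.

Several questions remain open.
The best coefficient of $n^2$ for rate~$1$ is only known to lie between $19/32$ and $47/48$.
Our lower bound for general algorithms does not cover rates below~$8/9$.
Algorithm \textsc{Poll-Or-Veto} uses $\cO(\log n)$ control bits in a message, while \textsc{Move-Big-To-Front} uses one, and we have not determined how many are needed for the optimal queues.
Finally, our algorithms give no guarantee on the waiting time of an individual packet.
For $\rho=1$, $b\ge1$ and $n\ge2$, no algorithm with bounded queues can give one~\cite{CKR09}.
For $\rho<1$, it would be interesting to know what packet latency is compatible with queues of the optimal size.

\end{document}
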